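# The Statistical Price of the Hypersphere: When Prototype Learning Finds the Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

When inputs determine their labels, normalized softmax losses and supervised contrastive learning (SCL) share one optimum, Neural Collapse. At that optimum the temperature is irrelevant and class means classify perfectly. We determine what survives when classes overlap.

For $K$ balanced classes and temperature $\tau\ge K^{-1/4}$, the worst-case excess classification risk of a population minimizer is $\Theta(\min\{1,\tau\log K\})$ for NormFace, NTCE and NONL, and $\Theta(\min\{1,\sqrt{\tau\log K}\})$ for SCL. All four losses have a sharp transition at $\tau=1/\log K$. Below it, vanishing Bayes error gives vanishing error on every distribution. Above it, vanishing label noise can force every minimizer to merge classes, and the accuracy of every probe tends to zero.

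The class-mean classifier of SCL can fail even below the transition. It tolerates Bayes error exactly up to order $\log\log K/\log K$. At that level it can misclassify almost every input, on features for which a linear probe is Bayes optimal. Finally, we locate the batch size that NTCE needs at $K$, up to logarithmic factors.

## 1 Introduction

Koromilas et al. (2026) describe classifier learning (CL) and SCL as one method, prototype contrast on the unit sphere. They introduce the losses NTCE and NONL and prove that these are minimized by Neural Collapse (NC) at every temperature, as NormFace and SCL are. They also propose replacing the linear probe of SCL by class means, which they call fixed prototypes (FP).

Their theorems give every sample one label and a free feature vector, so they cannot distinguish a good temperature from a bad one. Their experiments can. On CIFAR-100, accuracy falls from about 72% to about 27% as $\tau$ grows to 1, almost identically for the three CL losses. They leave the roles of temperature and batch size open. *When classes overlap, does learning prototypes on the sphere produce a good classifier?*

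Classical consistency theory does not answer this. It optimizes the scores of each input separately and without bounds. On the sphere the scores are bounded, and the learned geometry couples all inputs. We answer the question with **four contributions**.

**C1.** We give **distribution-free risk bounds** for all four losses. They hold for every encoder in terms of its excess loss, and hence at any point of training (Theorems 4.1 and 4.2).

**C2.** We find the **noise tolerance of class means**, and show that linear probing is not redundant in general (Theorems 4.2 and 4.3).

**C3.** We prove **matching lower bounds** against every probe. They locate a sharp transition at $\tau\log K=1$ and separate CL from SCL quadratically (Theorems 4.4 and 4.5).

**C4.** We identify the **batch size** required by NTCE (Theorem 4.6).

## 2 Related Work

**Neural Collapse on the sphere.** Graf et al. (2021) and Yaras et al. (2022) characterize the minimizers of SCL and normalized softmax. Later work treats landscapes (Behnia and Thrampoulidis, 2024), imbalance (Vock et al., 2026) and many classes (Jiang et al., 2024). The last of these also uses class means as classifier weights. *These results assume deterministic labels, whereas we allow arbitrary posteriors.*

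**Temperature and merging.** A scale of order $\log K$ is a familiar heuristic for making normalized softmax confident (Wang et al., 2017; Zhang et al., 2019). The closest rigorous result is by Lee et al. (2025). They find the exact temperature at which a mixture of supervised and self-supervised losses collapses the instances of a class. After relabeling, this is the SCL case of our merging criterion under symmetric noise. *We extend that criterion to general noise and to CL. The guarantees over all distributions, and the lower bounds below the transition, need different arguments.*

**Consistency and mean classifiers.** Surrogate risk bounds go back to Zhang (2004) and Bartlett et al. (2006). For contrastive losses, Oko et al. (2025) and Li et al. (2026) measure excess loss against the best *unrestricted* score. At a fixed temperature this excess need not be small for any normalized encoder. Arora et al. (2019) and Bao et al. (2022) bound the loss of the mean classifier through Jensen's inequality, a step we reuse. *We measure excess loss against the best normalized encoder, and compare classification error with the Bayes error.*

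Our proofs also use two known ideas. Concatenating embeddings makes similarities a convex set, as for the max-norm (Srebro and Shraibman, 2005). A nearly optimal predictor has residuals nearly orthogonal to any available correction (Błasiok et al., 2023).

## 3 Preliminaries

**Notation.** The label $Y$ is uniform on $[K]$, with $K\ge3$. The input $X$ has an atomless law. The posterior is $\eta_c(x)=\Pr(Y=c\mid X=x)$, a Bayes label is $y(x)$, and the Bayes error is $R^*=1-\mathbb E\,\eta_{y(X)}(X)$. A classifier has error $R(\hat y)=\Pr(\hat y(X)\ne Y)$. We write $|\cdot|$ for the Euclidean norm, $\mu(f)=\int f\,d\mu$, and
$$\beta=1/\tau,\qquad \alpha=\tau\log K .$$
In lower bounds, $K$ is a power of two to avoid rounding.

### 3.1 Learning Paradigms

A *configuration* is a measurable encoder $u$ with values in some sphere $\mathbb S^{d-1}$, together with unit prototypes $w_1,\dots,w_K$ in the case of CL. Its *similarity* is $t(x,c)=u(x)\cdot w_c$ for CL and $t(x,x')=u(x)\cdot u(x')$ for SCL.

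Let $P$ be the law of a positive pair. This pair is $(X,Y)$ for CL. For SCL it is $(X,X^+)$, two independent draws from class $Y$. Up to additive constants, the large-batch population losses have the form
$$L(t)=-\beta P(t)+\mathbb E\log\nu(e^{\beta t}),\tag{1}$$
where $\nu$ is a random probability measure on pairs. In the table, $\mathbb E'$ averages over an independent copy $(X',Y')$.

| Loss | $\nu(e^{\beta t})$ |
|---|---|
| NormFace (Wang et al., 2017) | $\frac1K\sum_c e^{\beta t(X,c)}$ |
| NTCE | $\mathbb E'[e^{\beta t(X',Y)}]$ |
| NONL | $\mathbb E'[e^{\beta t(X',Y)}\mid Y'\ne Y]$ |
| SCL (Khosla et al., 2020) | $\mathbb E'[e^{\beta t(X,X')}]$ |

### 3.2 Excess Loss and Probes

The *excess loss* of a configuration is $\delta=L(t)-\inf L$, where the infimum runs over configurations in all dimensions. A *global minimizer* has $\delta=0$. A *probe* is any classifier that depends on $x$ only through $u(x)$. For $\alpha<1$, our upper bounds are stated in terms of
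$$B=\frac{\alpha R^*+\tau+\sqrt\delta}{1-\alpha}.$$

## 4 Classification on the Hypersphere

### 4.1 Revisiting Classifier Learning: Prototypes and Their Normalizers

For NormFace we predict $\hat y(x)=\arg\max_c u(x)\cdot w_c$. For NTCE and NONL we predict
$$\hat y(x)=\arg\max_c\ \{\beta\,u(x)\cdot w_c-\log Z_c\}.\tag{2}$$
Here $Z_c=\mathbb E[e^{\beta t(X,c)}]$ for NTCE and $Z_c=\mathbb E[\mathbf 1_{Y\ne c}\,e^{\beta t(X,c)}]$ for NONL. Up to a common factor these are the denominators of the losses, so no further training is needed.

**Theorem 4.1 (Risk of classifier learning).** *Let $\alpha<1$. For every distribution and every configuration, NormFace and NTCE satisfy*
$$R(\hat y)-R^*\le 7B .$$
*NONL satisfies the same bound with the additional term $5/(K(1-\alpha))$.*

The correction in (2) has no effect at NC, but it is necessary in general. Suppose a clean label $A$, determined by $X$, undergoes symmetric noise. The unrestricted optimal logits of NTCE and NONL are $b\,\mathbf 1_{A=c}$ for some $b>0$, plus arbitrary class offsets. Put $s_1=1$ and $s_c=-1$ for $c\neq1$. If $\tau b<2/3$, then $t=\tau b\,\mathbf 1_{A=c}+(1-\tau b)s_c$ is a global minimizer whose uncorrected prediction is always class 1.

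### 4.2 Revisiting Supervised Contrastive Learning: Three Ways to Classify

Let $Z(x)=\mathbb E'e^{\beta t(x,X')}$ and $\mu_c=\mathbb E[u(X)\mid Y=c]$. We compare three rules, each predicting the class of largest score.

- A **kernel probe** has scores $F(x)=\mathbb E'[a(X')e^{\beta t(x,X')}/Z(X')]$, with coefficients $a(x')\in\mathbb R^K$.
- The **weighted vote** (Wu et al., 2018) has scores $\hat\eta_c(x)=\mathbb E'[\mathbf 1_{Y'=c}\,e^{\beta t(x,X')}]/Z(x)$.
- **Fixed prototypes** have scores $u(x)\cdot\mu_c$.

**Theorem 4.2 (Risk of SCL).** *Let $\alpha<1$. For every distribution and every encoder:*

*(a) Some kernel probe with $|a|\le 1/(4\sqrt B)$ has $R-R^*\le3\sqrt B$.*

*(b) The weighted vote has $R\le 8(R^*+B)$.*

*(c) If $\alpha\le1/2$ and $\delta\le\tau^2$, fixed prototypes have $R\le 16(1+R^*\log K)/\log\log K$.*

Part (b) is a constant-factor guarantee in the spirit of Cover and Hart (1967). Part (c) gives vanishing error only when $R^*=o(\log\log K/\log K)$. The next theorem shows that this restriction is sharp.

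**Theorem 4.3 (Linear probing is not redundant).** *Let $\alpha\le1/2$, let $K$ be sufficiently large, and put $\varepsilon_K=\log\log K/\log K$. There is a distribution with $R^*=O(\varepsilon_K)$ for which SCL has a global minimizer in dimension $K$, and at every global minimizer:*

*(i) a linear probe with unit weights and no bias attains the Bayes error;*

*(ii) fixed prototypes have accuracy $O(\varepsilon_K)$.*

*With $\sqrt{\varepsilon_K}$ in place of $\varepsilon_K$, the same holds for normalized class means and for the Euclidean nearest class mean.*

In this example the features reproduce the law of positive pairs exactly. The failure comes from averaging. A few distant members of a class move its mean farther than the distance to a neighboring class.

### 4.3 A Unified View: The Transition at $\tau=1/\log K$

Suppose the classes form $G\ge2$ groups of equal size, and $X$ determines the group of $Y$. Let $\rho$ be the largest correlation between a function of $X$ and a function of $Y$, both centered within every group. Call a configuration *merged* if its features and prototypes depend only on the group.

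**Theorem 4.4 (High temperature merges classes).** *Put $\sigma=\rho$ for the three CL losses and $\sigma=\rho^2$ for SCL. Let*
$$\lambda=\frac{G}{e^{\beta G/(G-1)}+G-1}.$$
*If $\sigma<\lambda$, global minimizers exist and all are merged. If $\sigma>\lambda$, none is merged.*

*In particular, suppose $s=(e^{\beta}/K)^{1/2}\le1/3$. There is a distribution with $R^*\le3s$ on which every probe of every global minimizer of any of the four losses has accuracy at most $2s$.*

Fix $\alpha$ and let $K\to\infty$. If $\alpha<1$, Theorems 4.1 and 4.2(b) give vanishing error whenever $R^*$ and $\delta$ vanish. If $\alpha>1$, the Bayes error and the accuracy of every minimizer can both be polynomially small in $K$. The transition is therefore sharp.

One might expect the damage to decay like $Ke^{-1/\tau}$ below the transition. In fact it decays only polynomially in $\tau$.

**Theorem 4.5 (Optimality of the rates).** *Let $K\ge2^{25}$ and $\tau\ge K^{-1/4}$. For each loss there is a distribution on which global minimizers exist, and every probe of every global minimizer satisfies*
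$$R-R^*\ge\frac{\min\{1,\alpha\}}{340}\quad\text{for CL},\qquad R-R^*\ge\frac{\min\{1,\sqrt\alpha\}}{25}\quad\text{for SCL}.$$

Take the excess risk of the best probe, and maximize it over distributions and global minimizers. In the range of Theorem 4.5, our upper and lower bounds show that it equals
$$\boxed{\ \Theta\big(\min\{1,\tau\log K\}\big)\ \text{ for CL},\qquad \Theta\big(\min\{1,\sqrt{\tau\log K}\}\big)\ \text{ for SCL}.\ }$$

### 4.4 The Role of Batch Size

Up to a constant, the expected NTCE loss on an i.i.d. batch of size $M$ is (1) with $\nu(e^{\beta t})=\frac1M\sum_je^{\beta t(X_j,Y_1)}$. Let $\pi_j$ be the softmax weight of the $j$-th term. The finite-batch form of (2) maximizes
$$p_c(x)=\tfrac{M-1}{K}\,\mathbb E[\pi_2\mid X_2=x,\ Y_1=c].\tag{3}$$

**Theorem 4.6 (Batch size).** *Measure excess loss with respect to this batch loss.*

*(a) If $\alpha<1$ and $M\ge K$, rule (3) has $R-R^*\le5B+2K/M$ for every distribution and configuration.*

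*(b) Let $\tau\le1$, let $g\ge2$ divide $K$, and let $2\le M\le\tau^2K/(256g^3)$. There is a distribution with $R^*\le1/g$ on which global minimizers exist, and every probe of each has accuracy at most $1/g$.*

Thus, for fixed $\alpha<1$ and vanishing noise, $M\gg K$ always suffices, while $M\ll K/\log^2K$ can fail completely.

## 5 Discussion

### 5.1 Comparison with Reported Behavior

Theorem 4.4 gives NormFace, NTCE and NONL exactly the same merging temperature. In the ablations of Koromilas et al. (2026), the three losses first drop sharply at the same grid point. It is $\tau=0.8$ on CIFAR-10 and $\tau=0.4$ on CIFAR-100, and both give $\tau\log K\approx1.84$. On CIFAR-10 the drop is about nine points, close to the cost of merging two of ten classes. These observations agree with our mechanism, although they do not establish it for those networks.

### 5.2 Limitations

**(i)** We study population losses with balanced classes and atomless inputs. We do not show that training makes $\delta$ small.

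**(ii)** The lower bounds are worst-case, and we have not optimized their constants. Theorem 4.3 needs far more classes than current benchmarks have, so it does not contradict the reported success of FP.

**(iii)** We do not know whether some linear probe of an SCL minimizer always has error $O(R^*+B)$.

## 6 Conclusion

With overlapping classes, the quality of prototype learning is governed by $\tau\log K$. All four losses can destroy label information when this quantity exceeds one, and all four approach the Bayes error as it tends to zero. They do so at different rates, and class means are less reliable than the features they summarize. A shared NC optimum does not make the two paradigms statistically equivalent.

## Appendix A. Two Consequences of Convexity

Define $Q_t(f)=\mathbb E[\nu(fe^{\beta t})/\nu(e^{\beta t})]$ and $D_t=P-Q_t$. Apply Jensen's inequality and Hoeffding's lemma to $\nu$ tilted by $e^{\beta t}$. For all bounded $t$ and $\Delta$, this gives
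$$0\le L(t+\Delta)-L(t)+\beta D_t(\Delta)\le\tfrac12\beta^2\|\Delta\|_\infty^2.\tag{4}$$
Call $t'$ *admissible* if it is a similarity formed from vectors of norm at most one.

**Lemma A.1 (Testing).** *Let $t$ have excess loss $\delta$, with $\beta\ge1$ or $\delta=0$. Every admissible $t'$ satisfies $L(t')\ge\inf L$ and*
$$D_t(t')\le\kappa:=D_t(t)+\sqrt{8\delta}.$$

*Proof.* First let $t'$ come from unit vectors. Concatenation with weights $\sqrt{1-s}$ and $\sqrt s$ realizes $t+s(t'-t)$ for $s\in[0,1]$. Put $v=D_t(t'-t)\le4$. By (4), $\delta\ge s\beta v-2s^2\beta^2$. If $v>0$ and $\beta\ge1$, take $s=v/(4\beta)$ to get $\delta\ge v^2/8$. If $\delta=0$, let $s\to0$.

Shorter vectors can be padded. For CL, pad features and prototypes in two different new coordinates. For SCL, split the inputs into $n$ cells of equal probability and pad each cell in its own coordinate. This changes $t'$ only on a set of product measure $1/n$. Both $P$ and $Q_t$ have bounded densities, so letting $n\to\infty$ finishes the proof. ∎

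Now fix maps $x\mapsto\bar x$ and $c\mapsto\bar c$ with finitely many values. A configuration is *coarse* if it depends only on these. For a function $f$ of the input or the label, let $\bar f$ be its conditional expectation given the coarse variable, and put $\tilde f=f-\bar f$. Norms $\|\cdot\|$ are in $L^2$.

**Lemma A.2 (Merging).** *Let $\bar t$ be coarse, $D=D_{\bar t}$ and $\lambda=D(\bar t)$. Suppose that for some $\sigma<\lambda$ and all bounded real $f,\phi$ (with $\phi=f$ for SCL),*
$$2D(f\otimes\phi)\le\lambda(\|\bar f\|^2+\|\bar\phi\|^2)+\sigma(\|\tilde f\|^2+\|\tilde\phi\|^2).\tag{5}$$
*Then $\bar t$ is a global minimizer, and every global minimizer is coarse almost surely.*

*Proof.* Sum (5) over the coordinates of any configuration $(u,w)$, with $w=u$ for SCL. By (4),
$$L(t)-L(\bar t)\ge\beta(\lambda-D(t))\ge\tfrac\beta2(\lambda-\sigma)(\|\tilde u\|^2+\|\tilde w\|^2).\qquad∎$$

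## Appendix B. Risk of Classifier Learning

We prove Theorem 4.1.

**Step 1: the residual.** Put $p_c(x)=e^{\beta t(x,c)}/(KZ)$. Here $Z=\frac1K\sum_ke^{\beta t(x,k)}$ for NormFace, and $Z=Z_c$ otherwise. In each case $\hat y$ maximizes $p_c$. Moreover $D_t(f)=\mathbb E\sum_cr_c(X)f(X,c)$, where
$$r_c=\eta_c-p_c\quad\text{(NormFace, NTCE)},\qquad r_c=\eta_c-(1-\eta_c)p_c\quad\text{(NONL)}.\tag{6}$$
We have $D_t(\log Z)=0$, because $\sum_cr_c=0$ for NormFace and $\mathbb Er_c=0$ for the other two losses. Apply Lemma A.1 with $w'_c=e_c$ and $u'=r/|r|$, taking $u'=0$ where $r=0$:
$$\mathbb E|r|\le\tau\,\mathbb E\sum_cr_c\log(Kp_c)+\sqrt{8\delta}.\tag{7}$$

**Step 2: three kinds of terms.**

- If $r_c\le0$, then $|r_c|\le p_c$, so $r_c\log(Kp_c)\le1/(eK)$. These terms total at most $1/e$.
- If $r_c>0$ and $p_c>1$, the loss is NONL and $\eta_c>1/2$, so $c=y(x)$. Let $\mathcal A$ be the set of inputs where this happens, and put $\omega=r_y\mathbf 1_{\mathcal A}$.
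- If $r_c>0$ and $p_c\le1$, the term is at most $r_c\log K$. These terms total at most $(1-\eta_y+|r|\mathbf 1_{\mathcal A^c})\log K$.

**Step 3: the extra term of NONL.** With $\bar\omega=\mathbb E\omega$, we claim
$$\mathbb E[\omega\log(Kp_y)]\le\beta\bar\omega+2\beta/K+2/e.\tag{8}$$
If $\bar\omega<2/K$, this follows from $\log(Kp_c)\le2\beta+1/2$.

Otherwise, let $v$ be the $\omega$-weighted mean of $u$, and let $v_c$ be the same mean restricted to $\{y\ne c\}$. Since $\mathbb E[\omega\mathbf 1_{y=c}]\le1/K\le\bar\omega/2$, we have $|v-v_c|\le2/(K\bar\omega)$. On $\{y\ne c\}$ we have $1-\eta_c\ge\eta_y\ge\omega$. Jensen's inequality therefore gives $Z_c\ge(\bar\omega/2)e^{\beta w_c\cdot v_c}$, and so
$$\log(Kp_c)\le\beta|u-v|+\frac{2\beta}{K\bar\omega}+\log\frac2{\bar\omega}.$$
Now use $\mathbb E[\omega|u-v|]\le\bar\omega\sqrt{1-|v|^2}$ and $\bar\omega\log(2/\bar\omega)\le2/e$. This proves (8).

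Substituting into (7),
$$\mathbb E\big[(1-\alpha)|r|\mathbf 1_{\mathcal A^c}+(|r|-\omega)\mathbf 1_{\mathcal A}\big]\le\alpha R^*+\frac{3\tau}e+\sqrt{8\delta}+\frac2K,\tag{9}$$
where the last term is needed only for NONL.

**Step 4: from residual to risk.** Let $\Delta=\eta_y-\eta_{\hat y}$, so that $\mathbb E\Delta=R(\hat y)-R^*$. Each $\eta_c$ is within $|r_c|$ of a common increasing function of $p_c$. This function is $p_c$ itself, or $p_c/(1+p_c)$ for NONL. Hence $\Delta\le\sqrt2|r|$.

On $\mathcal A\cap\{\hat y\ne y\}$ we have $p_{\hat y}\ge p_y>1$. Thus $r_{\hat y}\le2\eta_{\hat y}-1\le-\Delta$ and $\omega\le2\eta_y-1\le\Delta$. It follows that
$$|r|-\omega\ge\sqrt{\omega^2+\Delta^2}-\omega\ge(\sqrt2-1)\Delta .$$
The left side of (9) is therefore at least $(1-\alpha)(\sqrt2-1)\mathbb E\Delta$, which proves the theorem. ∎

## Appendix C. Risk of SCL and of Finite Batches

### Proof of Theorem 4.2

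**Step 1: a bound on $\kappa$.** Let $t^\circ(x,x')=\eta(x)\cdot\eta(x')\in[0,1]$, which is admissible. The density of $P$ with respect to the product law is $Kt^\circ\le K$. Hence $Z(x)\ge K^{-1}\mathbb E[e^{\beta t(x,X^+)}\mid X=x]$, and Jensen's inequality gives $L\ge-\log K$.

For any bounded $\phi$ with values in $\mathbb R^K$,
$$\mathbb E[\phi(X)\cdot\phi(X^+)]=\frac1K\sum_c\big|\mathbb E[\phi\mid Y=c]\big|^2\ge(\mathbb E\,\phi_Y(X))^2=(\mathbb E\,\phi\cdot\eta)^2.\tag{10}$$
Taking $\phi=\eta$ gives $P(t^\circ)\ge(1-R^*)^4\ge1-4R^*$. Also $K^{t^\circ}\le1+Kt^\circ$ and $\mathbb E't^\circ(x,X')=1/K$. Since $\alpha\beta=\log K$,
$$L(\alpha t^\circ)+\log K\le4R^*\log K+\log2.\tag{11}$$
By (4) and Lemma A.1,
$$D_t(t)\le\alpha D_t(t^\circ)+\tau\big(L(\alpha t^\circ)-L(t)\big)\le\alpha\kappa+\tau\big(L(\alpha t^\circ)+\log K\big).\tag{12}$$
Adding $\sqrt{8\delta}$ and rearranging gives $\kappa\le4B$.

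**Step 2: the kernel probe.** For $|\phi|\le1$, put $(Q\phi)(x)=\mathbb E'[\phi(X')e^{\beta t(x,X')}]/Z(x)$ and $z_\phi=\mathbb E|Q\phi|$. Lemma A.1 applied to $\phi(x)\cdot\phi(x')$, together with (10), gives
$$\mathbb E\,\phi\cdot\eta\le\sqrt{4B+z_\phi}\le2\sqrt B+\frac{z_\phi}{4\sqrt B}.$$
The expression $\mathbb E\,\phi\cdot(\eta-F)=\mathbb E\,\phi\cdot\eta-\mathbb E\,a\cdot Q\phi$ is affine and weakly continuous in each of $a$ and $\phi$. Their constraint sets are convex and weakly compact in $L^2$. The minimax theorem (Sion, 1958) lets us exchange minimum and maximum:
$$\min_a\mathbb E|\eta-F|=\max_{|\phi|\le1}\Big(\mathbb E\,\phi\cdot\eta-\frac{z_\phi}{4\sqrt B}\Big)\le2\sqrt B.$$
The excess risk is at most $\sqrt2\,\mathbb E|\eta-F|$, which proves (a).

**Step 3: the vote.** We have
$$\mathbb E[1-\hat\eta_Y(X)]=1-Q_t(t^\circ)\le4R^*+4B.\tag{13}$$
An error forces $\hat\eta_Y\le1/2$, which proves (b).

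**Step 4: class means.** Jensen's inequality gives $KZ(x)\hat\eta_c(x)\ge e^{\beta u(x)\cdot\mu_c}$. Hence $\ell=\log(KZ(X))-\beta u(X)\cdot\mu_Y$ is nonnegative. By (11) and Lemma A.1,
$$\mathbb E\ell=L(t)+\log K\le4R^*\log K+\log 2+\delta\le4R^*\log K+1.$$
If FP predicts $c\ne Y$, then $\ell\ge-\log\hat\eta_c\ge-\log(1-\hat\eta_Y)$. Split the errors according to whether $1-\hat\eta_Y\ge\theta$. By Markov's inequality and (13),
$$R\le\frac{4R^*+4B}{\theta}+\frac{4R^*\log K+1}{\log(1/\theta)}.$$
The assumptions give $B\le R^*+2/\log K$. Take $\theta=(\log K)^{-1/2}$ and use $\sqrt{\log K}\ge\log\log K$ to obtain (c). ∎

### Proof of Theorem 4.6(a)

Let $a_c(x)=\mathbb E[\pi_1\mid X_1=x,Y_1=c]$. The residual of the batch loss is
$$r_c=\eta_c(1-a_c)-p_c.\tag{14}$$
Each of the $K$ prototypes distributes total weight one over the batch. Exchangeability of the samples therefore gives $\mathbb E\sum_c\eta_ca_c=\mathbb E\pi_1\le K/M$. In particular, $L=-\mathbb E\log(M\pi_1)\ge-\log K$.

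For $t^\circ(x,c)=\eta_c(x)$ we have $P(t^\circ)\ge1-2R^*$ and $\mathbb E\,\nu(K^{t^\circ})\le2+K/M\le3$. Thus $L(\alpha t^\circ)+\log K\le2R^*\log K+\log3$, and (12) gives $\kappa\le3B$.

Testing with $u'=r/|r|$ and $w'_c=e_c$ gives $\mathbb E|r|\le3B$. Hence $R-R^*\le\sqrt2\,\mathbb E|\eta-p|\le\sqrt2(3B+K/M)$. ∎

## Appendix D. Merging of Classes

Throughout, $K=Gg$, and $\bar c$ denotes the group of class $c$. Every constructed input also contains an independent uniform variable on $[0,1]$, which makes its law atomless.

### Proof of Theorem 4.4

Let $\bar x$ be the group of $x$. Let $\bar t$ place the groups at the vertices of a centered regular simplex, with features equal to prototypes. Put $z=e^{\beta G/(G-1)}$. For NormFace, NTCE and SCL,
$$Q_{\bar t}(f\otimes\phi)=\frac{(z-1)\,\mathbb E[\bar f\bar\phi]+G\,\mathbb Ef\,\mathbb E\phi}{z+G-1},$$
and therefore
$$D(f\otimes\phi)=\lambda\operatorname{Cov}(\bar f,\bar\phi)+P(\tilde f\otimes\tilde\phi).\tag{15}$$
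For NONL, let $N=(g-1)z+(G-1)g$. Then $p_c$ equals $z/N$ inside the group of $x$ and $1/N$ outside it. So the residual (6) is $(N+z)/N$ times that of NTCE. This positive factor affects nothing below.

By (15), $D(\bar t)=\lambda$. The last term of (15) has norm $\sigma$, so (5) holds. If $\sigma<\lambda$, Lemma A.2 applies.

Suppose $\sigma>\lambda$. By (4) and (15), $\bar t$ is still optimal among merged configurations. Choose bounded $\tilde f,\tilde\phi$ of unit norm, equal in the case of SCL, with $P(\tilde f\otimes\tilde\phi)>\lambda$. Replace $u$ by $\big(\sqrt{1-\theta^2\tilde f^2}\,u,\ \theta\tilde f\big)$, and modify $w$ in the same way using $\tilde\phi$. By (4) and (15), the loss changes by
$$-\beta\theta^2\big(P(\tilde f\otimes\tilde\phi)-\lambda\big)+O(\theta^4),$$
which is negative for small $\theta$. So no global minimizer is merged.

For the example, take a power of two $g\in(1/(2s),1/s]$ and put $\varepsilon=e^{\beta+1}/G\le es<1$. The input reveals a uniform class $A$. The label is $A$ with probability $1-\varepsilon$, and is otherwise uniform in the group of $A$. Then $\rho=1-\varepsilon$ and $R^*\le\varepsilon\le 3s$. Since $G\ge3e^\beta>1+\beta$, we have $1-\lambda<z/G\le\varepsilon$. So all minimizers are merged, and their accuracy is at most $1/g<2s$. ∎

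### A common construction

The input is a uniform triple $(i,j,S)$, where $i\in[G]$, $j\in[g]$, and $S$ is an $m$-subset of $[G]\setminus\{i\}$. The label is $(i,j)$ with probability $h$, and is otherwise uniform on $S\times[g]$. Put $\bar x=(i,S)$. The Bayes accuracy is at least $h$. Any function of $\bar x$ has accuracy at most $\max\{h,1/m\}/g$.

Let $\bar t$ minimize $L$ among coarse configurations, whose similarities form a compact convex set. By averaging, we may take $\bar t$ invariant under permutations of $[G]$. Put $D=D_{\bar t}$ and $\lambda=D(\bar t)$. First-order optimality gives
$$D(t')\le\lambda\quad\text{for every coarse configuration }t'.\tag{16}$$
Taking $t'\equiv1$ shows that $\lambda\ge0$.

**Lemma D.1.** *Inequality (5) holds with the following values of $\sigma$:*

- *$\sigma=h$ for NormFace and NTCE;*
- *some $\sigma\le2h$ for NONL;*
- *$\sigma=h^2$ for SCL;*
- *$\sigma=h(1-a_0)$ for the batch loss, where $a_0$ is the value of $a_c(x)$ when $\bar c=i$.*

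*Proof.* Given coarse $\bar f,\bar\phi$ of unit norm, list all their images under permutations of $[G]$ as coordinates, scaled by $(G!)^{-1/2}$. The permutations act transitively on coarse inputs and on groups, so the resulting vectors have unit length. Invariance and (16) give $D(\bar f\otimes\bar\phi)\le\lambda$.

Next, $\eta_{(k,l)}(x)$ equals a function of $(\bar x,k)$ plus $h\mathbf 1_{k=i}(\mathbf 1_{l=j}-1/g)$. By (6) and (14), the CL residuals have the same form with $h$ replaced by $\sigma$. Hence
$$D(f\otimes\phi)=D(\bar f\otimes\bar\phi)+\sigma\,\mathbb E[\tilde f(X)\tilde\phi(i,j)],$$
and (5) follows. For NONL, $\sigma=h(1+p_0)$, where $p_0$ is the value of $p_c$ when $\bar c=i$. The identity $\mathbb E\sum_c(1-\eta_c)p_c=1$ gives $(g-h)p_0\le1$, so $p_0\le1$ for $g\ge2$.

For SCL, $\mathbb E[\tilde f\mid Y=c]=h\,\mathbb E[\tilde f\mid(i,j)=c]$, and this has mean zero on each group. The measure $Q_{\bar t}$ sees only $\bar f$. Thus $D(f\otimes f)\le D(\bar f\otimes\bar f)+h^2\|\tilde f\|^2$. ∎

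By Lemma A.2, it remains to choose parameters for which $\lambda>\sigma$.

### Proof of Theorem 4.5

Take $g=2$, $b=\frac12\log K\ge8$ and $n=\lceil16/\min\{1,\alpha\}\rceil$. The assumptions give $16\le n\le K^{1/4}$ and $2\beta/n\le b/4$. Define the remaining parameters and an overlap function $N$ as follows.

| | $m$ | $h$ | $N$ |
|---|---|---|---|
| CL | $n^2$ | $1/(10n)$ | $\mathbf 1_{\bar c\in S}$ |
| SCL | $n$ | $1/(3\sqrt n)$ | $\#(S\cap S')$ |

In both cases $N/n$ is the similarity of a coarse configuration. Also $1/m\le h\le1/8$ and $h^2\le1/m$.

**Step 1: the loss of $\bar t$.** Let $\bar\phi$ be a centered function on $[G]$. Its values at distinct random groups have nonpositive covariance. Therefore
$$\mathbb E[\bar\phi(\bar Y)\mid X]=h\bar\phi(i)+\frac{1-h}m\sum_{k\in S}\bar\phi(k)$$
has variance at most $(2/m)\|\bar\phi\|^2$.

Let $\Pi$ be the product of the marginals of $P$. It follows that $(P-\Pi)(\bar t)$ is at most $\sqrt{2/m}$ for CL and at most $2/m$ for SCL. We have $\mathbb E\nu=\Pi$, except for NONL, where $\mathbb E\nu=(K\Pi-P)/(K-1)$. In all cases Jensen's inequality gives
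$$L(\bar t)\ge-\beta(P-\mathbb E\nu)(\bar t)\ge-2\beta/n\ge-b/4.$$

**Step 2: the loss of $\tau bN$.** We have $P(N)\ge(1-h)^2\ge3/4$.

For CL, $\mathbb E\nu\le2\Pi$ gives $\mathbb E\,\nu(e^{bN})\le1+2me^b/G\le5$. For SCL, expand $e^{bN}$ over subsets $T\subseteq S$ and use $\Pr(T\subseteq S')\le(m/G)^{\#T}$. This gives $\mathbb E\,\nu(e^{bN})\le(1+me^b/G)^m\le e^2$.

In both cases $L(\tau bN)\le-3b/4+2$.

**Step 3: comparison.** By (4), (16) and $\lambda\ge0$,
$$bn\lambda\ge\beta D(\tau bN-\bar t)\ge L(\bar t)-L(\tau bN)\ge b/2-2\ge b/4.$$
Thus $\lambda\ge1/(4n)>\sigma$, and every global minimizer is coarse. Every probe then has excess risk at least $h/2$. The stated constants follow from $n\le17/\min\{1,\alpha\}$. ∎

### Proof of Theorem 4.6(b)

Take $h=1-1/g$, $m=\lceil4\beta^2\rceil$ and $\zeta=M/G$. The assumption gives $m\zeta<1/(50g^2)$, and hence $G>400m$.

By invariance, $\bar t$ has one value $t_1$ when $\bar c\in S$ and one value $t_2$ when $\bar c\notin S\cup\{i\}$. Draw distinct groups $i,k_1,\dots,k_m,k'_1,\dots,k'_m$ uniformly, and put $S=\{k_1,\dots,k_m\}$. Then
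$$t_1-t_2=u(i,S)\cdot\frac1m\sum_l(w_{k_l}-w_{k'_l}).$$
The summands are uncorrelated, since each pair can be swapped separately. So $(t_1-t_2)^2\le4/m$ and $\beta|t_1-t_2|\le1$.

Let $a_1$ be the value of $a_c(x)$ when $\bar c\in S$. With probability $1-1/G$, the second sample of the batch has similarity $t_1$ or $t_2$ to class $c$. Therefore $1-a_1\ge(1-1/G)/(1+e)\ge1/4$.

Let $R_0$ and $R_1$ be the sums of the residual (14) over $\bar c=i$ and over $\bar c\in S$. Both are constant in $x$. Since $0\le p_c\le M/K$,
$$\sigma-\zeta\le R_0\le\sigma,\qquad R_1\ge\frac1{4g}-m\zeta\ge\frac1{5g}.$$
Apply (16) with $w'_c=e_{\bar c}$ and $u'$ proportional to $R_0e_i+(R_1/m)\mathbf 1_S$:
$$\lambda^2\ge R_0^2+\frac{R_1^2}m\ge\sigma^2-2\zeta+\frac1{25mg^2}>\sigma^2.$$
So every global minimizer is coarse and has accuracy at most $1/g$, while $R^*\le1-h=1/g$. ∎

## Appendix E. Failure of Class Means

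We prove Theorem 4.3. All asymptotics are as $K\to\infty$, uniformly over $\alpha\le1/2$.

**Step 1: the distribution.** Split the classes into $G$ groups, each with one *leader* and $g$ *followers*. Choose $g+1$ to be a power of two with $g\in[g_0/3,g_0]$. Here $g_0=1/(4\varepsilon_K)$ for FP, and $g_0=(10\varepsilon_K)^{-1/2}$ for the two variants.

Put $\varepsilon=1/g$, $\Lambda=\log g$ and $\Gamma=\log G$. Then $\Lambda\to\infty$, $\Lambda=o(\Gamma)$, and
$$\varepsilon\Gamma\ge3\Lambda\ \text{ for FP},\qquad\varepsilon^2\Gamma\ge9\Lambda\ \text{ for the variants}.\tag{17}$$

Let $F_i$, $F$ and $H$ be the uniform distributions on the followers of group $i$, on all followers, and on all leaders. The input consists of a class $A$ and an independent uniform variable on $[0,1]$. For $a$ in group $i$, set
$$\eta(a)=\begin{cases}(1-2\varepsilon)e_a+\varepsilon F_i+\varepsilon F,&a\text{ a follower},\\ (1-\gamma-\varepsilon^3)e_a+\gamma F_i+\varepsilon^3H,&a\text{ a leader}.\end{cases}$$
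For $\gamma\in[\varepsilon,3\varepsilon]$, the squared norms are $1-4\varepsilon+O(\varepsilon^2)$ and $1-2\gamma+O(\varepsilon^2)$. By continuity we can choose $\gamma$ in this interval so that both equal the same number $k_0$.

Give each leader probability $1/(K(1-\gamma))$ as a value of $A$, and split the rest equally among the followers. Then $Y$ is uniform, the Bayes label is $A$, and $R^*\le4\varepsilon$. Leaders make up at most $2\varepsilon$ of the inputs.

**Step 2: an exact minimizer.** Put $\psi(a,a')=\log\big(k_0/(\eta(a)\cdot\eta(a'))\big)$, so that $\psi(a,a)=0$. For distinct inputs, direct computation gives the following values.

| Pair | $\eta(a)\cdot\eta(a')$ | $\psi$, up to $O(1)$ |
|---|---|---|
| followers, same group | $(2-3\varepsilon)\varepsilon^2+(2-\varepsilon)\varepsilon^2/G$ | $2\Lambda$ |
| follower and leader, same group | $\gamma\varepsilon(1-\varepsilon)+\gamma\varepsilon^2/G$ | $2\Lambda$ |
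| followers, different groups | $(2-\varepsilon)\varepsilon^2/G$ | $\Gamma+2\Lambda$ |
| follower and leader, different groups | $\gamma\varepsilon^2/G$ | $\Gamma+3\Lambda$ |
| leaders | $(2-2\gamma-\varepsilon^3)\varepsilon^3/G$ | $\Gamma+3\Lambda$ |

Consequently
$$\beta-\psi=C_0+\mathbf 1_{\text{same group}}\,C_1+\mathbf 1_{\text{same follower}}\,C_2 .$$
Here $C_2=2\Lambda+O(1)$ is a positive scalar. The terms $C_0$ and $C_1$ depend only on the types of the two inputs. In the order (follower, leader), with $J$ the all-ones matrix and $z=\beta-\Gamma-3\Lambda\ge\Lambda$,
$$C_0=zJ+\Lambda\begin{pmatrix}1&0\\0&0\end{pmatrix}+O(1),\qquad C_1=\Gamma J+\Lambda\begin{pmatrix}0&1\\1&3\end{pmatrix}+O(1).$$
Their diagonals are positive. Their determinants are $z(\Lambda+O(1))+O(\Lambda)$ and $\Gamma(\Lambda+O(1))-\Lambda^2+O(\Lambda)$, which are also positive.

So all three terms are positive semidefinite. A null vector of their sum vanishes on followers because of $C_2$, and then on leaders because of $C_1$. Hence $t^*=1-\tau\psi$ is the Gram matrix of $K$ linearly independent unit vectors $u_a$.

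**Step 3: uniqueness.** The function $e^{\beta t^*}$ is proportional to the density of $P$. Thus
$$L(t)-L(t^*)=\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X)\,\|\,Q_t(\cdot\mid X)\big)\ge0 .$$
At equality, $t-t^*$ depends almost surely on its first argument alone. By symmetry it is constant.

By continuity, all pairs of points in the support of $u(X)$ given $A=a$ then have the same inner product. This includes pairs of equal points, so the constant is zero and the support is a single point. Every global minimizer therefore has Gram matrix $t^*$. The probe with weights $w_c=u_c$ predicts $A$, which proves (i).

**Step 4: fixed prototypes.** Fix a follower $a$ and its leader $l$. By Bayes' rule:

- Given $Y=a$, the variable $A$ equals $a$ with probability $1-O(\varepsilon)$. It lies outside the group with probability $\varepsilon'=(1+o(1))\varepsilon$, and is then uniform on the followers of the other groups.
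- Given $Y=l$, it equals $l$ with probability $1-O(\varepsilon^3)$.

Put $m_c=\beta(1-u_a\cdot\mu_c)=\mathbb E[\psi(a,A)\mid Y=c]$. The table gives
$$m_a=\varepsilon'\Gamma+O(\varepsilon\Lambda),\qquad m_l=2\Lambda+O(1+\varepsilon^3\Gamma).$$
By (17), $m_l<m_a$. So FP rejects the Bayes label at every follower input, and its accuracy is at most $4\varepsilon$. This proves (ii).

**Step 5: the two variants.** Two independent draws from class $a$ lie in different groups with probability $2\varepsilon'-\varepsilon'^2+O(\varepsilon^2/G)$. Hence $\beta(1-|\mu_a|^2)=(2\varepsilon'-\varepsilon'^2)\Gamma+O(\varepsilon\Lambda)$. It follows that
$$\beta|u_a-\mu_a|^2=\varepsilon'^2\Gamma+O(\varepsilon\Lambda),\qquad\beta|u_a-\mu_l|^2\le2m_l .$$
By (17), $\mu_l$ is nearer to $u_a$ than $\mu_a$ is.

Finally, let $\theta_c$ be the angle between $u_a$ and $\mu_c$. Since $\tau\Gamma\le1/2$,
$$\beta\sin^2\theta_a\ge\beta\big(|\mu_a|^2-(u_a\cdot\mu_a)^2\big)=\beta|u_a-\mu_a|^2-\tau m_a^2\ge\tfrac12\varepsilon'^2\Gamma-O(\varepsilon\Lambda).$$
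By (17) this exceeds $2m_l$, which is at least $\beta\sin^2\theta_l$. The angle $\theta_l$ is acute because $\tau m_l=o(1)$. So normalized means also prefer the leader, and both variants have accuracy at most $4\varepsilon$. ∎
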